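# Least-Squares Feasibility Problems That No Relaxation Strategy Solves in Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The parallel projection method converges weakly to a least-squares solution of a solvable convex feasibility problem. We ask whether it can always be made to converge strongly by relaxations of unrestricted size, chosen with full knowledge of the solution. It cannot. For three or more sets with arbitrary fixed weights, or two sets with equal weights, we construct a problem whose only solution is 0. From each nonzero starting point in a certain infinite-dimensional subspace, the iterates stay bounded away from 0, uniformly over all real relaxations and all nonnegative inertial coefficients. For alternating projections between a hyperplane and a cone, the same holds from every nonzero point of the hyperplane. Without inertia, and if no weight exceeds 1/2, strong convergence also fails with bounded sets. The proofs rest on a convex function whose gradient is orthogonal to the projection step.**

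## I. Introduction

Let $(S_i)_{1\le i\le m}$ be nonempty closed convex subsets of a real Hilbert space $\Xi$, with projection operators $(P_i)_{1\le i\le m}$, and let $(w_i)_{1\le i\le m}$ be positive weights with sum 1. Whether or not the sets intersect, one can look for a point in the set $G$ of minimizers of the proximity function

$$\Phi(a)=\frac12\sum_{i=1}^m w_i\,d(a,S_i)^2. \tag{1}$$

For this purpose Combettes [11] studied the parallel projection method (PPM)

$$a_{n+1}=a_n+\lambda_n\Big(\sum_{i=1}^m w_iP_i(a_n)-a_n\Big)=a_n-\lambda_n\nabla\Phi(a_n). \tag{2}$$

It converges weakly to a point of $G$ when $G\neq\emptyset$ and the relaxations lie in a compact subset of $]0,2[$.

Two further results of [11] motivate our question. First, the relaxation that brings $a_{n+1}$ closest to a solution $a^*$ is

$$\lambda_n^*=\frac{\langle\nabla\Phi(a_n)\mid a_n-a^*\rangle}{\|\nabla\Phi(a_n)\|^2}. \tag{3}$$

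This value is at least 1 and can be far larger than 2, but it involves the unknown $a^*$. Second, strong convergence is obtained there by anchoring the iterates to the initial point:

$$a_{n+1}=(1-\alpha_n)a_0+\alpha_n\big(a_n-\lambda_n\nabla\Phi(a_n)\big), \tag{4}$$

with a constant relaxation in $]0,2]$ and suitable $\alpha_n\to1$.

Would the anchor still be needed if the best relaxations were available? That is, given a solvable problem and a starting point, *is there some sequence $(\lambda_n)_{n\ge0}$ for which (2) converges strongly to a solution?*

Failure of strong convergence is known for many particular algorithms. Baillon [1] established it for gradient flows, Güler [13] for the proximal point algorithm, and Hundal [15] for unrelaxed alternating projections between a hyperplane and a cone (see also [18]). Bauschke, Matoušková, and Reich [5] treated the unrelaxed average of two projections, which is a special case of (2). Later counterexamples concern the Douglas–Rachford algorithm [9], [10] and Cesàro means of alternating projections [6]. The closest recent work is [12], which shows that FISTA, with the Beck–Teboulle or the Chambolle–Dossal parameters, and Nesterov's method may converge only weakly.

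These results leave our question open. In constructions of Hundal's type the iterates advance by small steps along a curve on which little norm is lost, and a single long step can leave that curve. We know of no earlier example that withstands all relaxations. Nor do we know of one, even for unrelaxed alternating projections, in which every nonzero starting point of the hyperplane fails.

We answer the question in the negative for a class of iterations much larger than (2). Call $(a_n)_{n\ge0}$ a *forward orbit* of a differentiable function $\psi$ if, for every $n$,

$$a_{n+1}=a_n-\lambda_n\nabla\psi(a_n)+\sum_{j<n}\beta_{n,j}(a_n-a_j),\qquad \lambda_n\in\mathbb R,\quad \beta_{n,j}\ge0. \tag{5}$$

The coefficients may be unbounded and may depend on the problem in any way. Every step-size rule produces forward orbits, and so do the heavy-ball method and Nesterov's method. We obtain the following results.

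- There is a smooth convex function on $\ell^2$, with unique minimizer 0, whose forward orbits from any given $a_0\ne0$ all avoid one ball around 0 (Theorem 1). It is realized by alternating projections between a hyperplane and a cone (Theorem 2).
- If $m\ge3$, or if $m=2$ and the weights are equal, the same holds for a proximity function, for all nonzero starting points in a closed infinite-dimensional subspace (Theorem 3).
- If no weight exceeds $1/2$, there are bounded sets for which no real relaxations make (2) converge strongly to the solution from any nonzero point of such a subspace (Theorem 4).
- For the weights of Theorem 3, there are a problem and a starting point for which (4) fails to reach the solution in norm, whatever the relaxations, if $\alpha_n\in[0,1]$ and $\sum_n(1-\alpha_n)<+\infty$ (Theorem 5).

Our proofs do not track any orbit. We construct a *convex first integral*, namely a convex function whose gradient is orthogonal to that of the objective. Such a function cannot decrease along (5).

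Section II builds the first integral. Sections III and IV transfer it to alternating and to simultaneous projections. Section V applies the results to specific algorithms, and Section VI lists the cases that remain open.

## II. Theory

The statements of this section are proved in the Appendix.

### A. Notations and Assumptions

$H=\ell^2(\mathbb N)$ is the space of real finite-energy signals $x=(x(k))_{k\ge0}$, with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. Throughout, we fix $\varepsilon\in\,]0,1[$ and a nonempty compact set $Q$ of unit vectors of $H$. For $k\in\mathbb N$ and $s\in\mathbb R$, put

$$\omega_k=\frac12\Big(1-\frac{\varepsilon}{k+1}\Big),\qquad Wx=\big(\omega_kx(k)\big)_{k\ge0},\qquad E_sx=\big(e^{s\omega_k}x(k)\big)_{k\ge0}. \tag{6}$$

The sequence $(\omega_k)_{k\ge0}$ is strictly increasing, and $E_s=\exp(sW)$. The norm $\|x\|_W=\langle Wx\mid x\rangle^{1/2}$ satisfies

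$$\tfrac12(1-\varepsilon)\|x\|^2\le\|x\|_W^2\le\tfrac12\|x\|^2. \tag{7}$$

We shall also use the elementary *polygon property*: if none of the positive numbers $l_1,\dots,l_m$ exceeds the sum of the others, there are unit vectors $\nu_i\in\mathbb R^2$ with $\sum_i l_i\nu_i=0$.

### B. Convex First Integrals

*Proposition 1:* Let $\psi$ and $U$ be differentiable functions on a Hilbert space. Suppose that $U$ is convex and that $\langle\nabla U(a)\mid\nabla\psi(a)\rangle=0$ for every $a$. Then $U$ is nondecreasing along every forward orbit of $\psi$. □

We therefore need two convex functions with orthogonal gradients, both vanishing at the origin and positive elsewhere. The orthogonality will come from a symmetry.

### C. Invariant Gauges

An *invariant gauge* is a lower semicontinuous, convex, positively homogeneous function $f\colon H\to[0,+\infty]$ that vanishes exactly at 0 and satisfies

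$$(\forall s\in\mathbb R)\quad f\circ E_s=f. \tag{8}$$

Its domain is the set on which it is finite. A positive multiple of an invariant gauge is again an invariant gauge.

*Proposition 2:*

i) There is an invariant gauge whose domain is dense in $H$.

ii) The Minkowski gauge of the set

$$C=\Big\{p\in H\ \Big|\ p\ge0\ \text{ and }\ (\forall k\in\mathbb N)\ \ 2^kp(k)\le\big(2^{k+1}p(k+1)\big)^{\omega_k/\omega_{k+1}}\Big\} \tag{9}$$

is an invariant gauge. Its domain consists of nonnegative signals and contains $(2^{-k})_{k\ge0}$. □

The idea of chaining consecutive coordinates through homogeneous convex functions, as in ii), comes from Baillon [1]. Here the chain is chosen so that the exact symmetry (8) holds.

### D. A Pair of Functions with Orthogonal Gradients

Given an invariant gauge $f$, define

$$\varphi(x)=\min_{p\in H}\ \tfrac12\|x-p\|_W^2+\tfrac12f(p)^2,\qquad U(x)=\tfrac12\|x\|_W^2-\varphi(x). \tag{10}$$

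Thus $\varphi$ is the Moreau envelope of $f^2/2$ for the norm $\|\cdot\|_W$. The minimum is attained at a unique point, which we denote by $J(x)$.

*Proposition 3:*

i) $\varphi$ and $U$ are nonnegative, convex, and positively homogeneous of degree 2. Their gradients are $\nabla\varphi(x)=W(x-J(x))$ and $\nabla U(x)=WJ(x)$, and both are $\frac12$-Lipschitz.

ii) $\langle\nabla U(x)\mid\nabla\varphi(x)\rangle=0$ for every $x\in H$.

iii) $\varphi(x)>0$ for every $x\ne0$.

iv) If the domain of $f$ is dense, then $U(x)>0$ for every $x\neq0$. □

Set $\rho=2\sqrt U$. By (7) and (10),

$$(1-\varepsilon)\|x\|^2-4\varphi(x)\le\rho(x)^2\le\|x\|^2. \tag{11}$$

### E. Failure of Strong Convergence

*Theorem 1:* The invariant gauge $f$ can be chosen so that $\rho>0$ on $H\setminus\{0\}$ and $\rho\ge1-\varepsilon$ on $Q$. The smooth convex function $\varphi$ has 0 as its only minimizer, and every forward orbit $(x_n)_{n\ge0}$ of $\varphi$ satisfies

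$$(\forall n\in\mathbb N)\quad\|x_n\|\ge\rho(x_0). \tag{12}$$

□

In particular, from a point of $Q$, no choice of the coefficients in (5) ever reduces the distance to the minimizer by more than $\varepsilon$. Unless stated otherwise, $f$ now denotes the gauge of Theorem 1.

## III. Alternating Projections in a Product Space

The analysis of [11] is based on the iteration

$$\mathbf a_{n+1}=\mathbf a_n+\lambda_n\big(P_{\mathbf D}\circ P_{\mathbf S}(\mathbf a_n)-\mathbf a_n\big),\qquad\mathbf a_0\in\mathbf D, \tag{13}$$

where $\mathbf D$ is a closed subspace and $\mathbf S$ is a closed convex set. This is the gradient method on $\mathbf D$ for $\boldsymbol\Phi=\frac12d(\cdot,\mathbf S)^2$. We take the ambient space $H\times\mathbb R$ and the hyperplane $\mathbf D=H\times\{0\}$, which we identify with $H$.

*Theorem 2:* There is a closed convex cone $\mathbf S\subset H\times\mathbb R$ with $\mathbf S\cap\mathbf D=\{0\}$ and $\boldsymbol\Phi=\varphi$ on $\mathbf D$. Consequently, for every $\mathbf a_0\in\mathbf D\setminus\{0\}$ and all real relaxations, the iterates (13) satisfy $\|\mathbf a_n\|\ge\rho(\mathbf a_0)>0$. The same bound holds for every forward orbit of $\boldsymbol\Phi$ on $\mathbf D$. □

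*Proof:* Define

$$h(y)=\min_{p\in H}\Big(\sum_{k\ge0}\frac{\omega_k}{1-\omega_k}\big(y(k)-p(k)\big)^2+f(p)^2\Big)^{1/2}. \tag{14}$$

The expression being minimized is jointly convex and positively homogeneous in $(y,p)$, so $h$ is sublinear. Taking $p=0$ gives $h(y)\le\|y\|$, so $h$ is continuous. The minimum is attained and $f$ vanishes only at 0, so $h(y)>0$ for $y\ne0$. Hence

$$\mathbf S=\{(y,t)\in H\times\mathbb R\mid t\ge h(y)\} \tag{15}$$

is a closed convex cone that meets $\mathbf D$ only at 0.

To project $(x,0)$ onto $\mathbf S$, we minimize $\|x-y\|^2+h(y)^2$. By (14), this is a joint minimization over $(y,p)$. For fixed $p$, coordinatewise minimization gives $y=x-W(x-p)$ and the value $\|x-p\|_W^2+f(p)^2$. The optimal $p$ is therefore $J(x)$, and

$$P_{\mathbf S}(x,0)=(y,h(y))\ \text{ with }\ y=x-\nabla\varphi(x),\qquad \boldsymbol\Phi(x,0)=\varphi(x). \tag{16}$$

Theorem 1 gives the remaining assertions. ◇

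With $\lambda_n=1$, this gives Hundal's theorem [15] with the stronger conclusion that every nonzero starting point of the hyperplane fails.

## IV. Simultaneous Projections Methods

### A. Realization as a Proximity Function

The sets will lie in a space larger than $H$. We arrange for the components of their projections orthogonal to $H$ to cancel in the weighted average. The condition needed is

$$m\ge3,\qquad\text{or}\qquad m=2\ \text{ and }\ w_1=w_2. \tag{17}$$

The minimum value $\gamma\ge0$ of $\Phi$ will be prescribed by translating the sets in one extra coordinate. To this end, fix reals $\tau_i$ such that

$$\sum_{i=1}^m w_i\tau_i=0,\qquad\sum_{i=1}^m w_i\tau_i^2=2\gamma. \tag{18}$$

When $\gamma>0$, the $\tau_i$ can be taken distinct, and the sets below are then pairwise disjoint.

*Proposition 4:* Suppose that (17) holds, let $\gamma\ge0$, and let $f$ be any invariant gauge. There exist a separable Hilbert space $\Xi$ containing $H$ as a closed subspace, translates $(S_i)_{1\le i\le m}$ of closed convex cones of $\Xi$, and $\kappa>0$, such that $G=\{0\}$, $\Phi(0)=\gamma$, and

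$$(\forall x\in H)\quad\nabla\Phi(x)=\kappa\nabla\varphi(x)\in H. \tag{19}$$

□

*Proof:* Put $w_*=\min_iw_i$ and $\kappa_i=w_*/w_i\in\,]0,1]$. Define $\theta_{ik}\in\,]0,\pi/4[$ by

$$\sin\theta_{ik}=\kappa_i\sqrt{\omega_k}.$$

For fixed $k$, the $m$ numbers $\cos\theta_{ik}$ lie in $[1/\sqrt2,1]$, and they coincide when $m=2$. By the polygon property, there are unit vectors $\nu_{ik}$ and $\nu_i$ in $\mathbb R^2$ such that

$$(\forall k\in\mathbb N)\quad\sum_{i=1}^m\cos\theta_{ik}\,\nu_{ik}=0,\qquad\text{and}\qquad\sum_{i=1}^m\nu_i=0. \tag{20}$$

In $\Xi_0=H\times\ell^2(\mathbb N;\mathbb R^2)\times\mathbb R^2$, define

$$K_i=\Big\{\Big(\big(p(k)+u(k)\cot\theta_{ik}\big)_k,\ \big(u(k)\nu_{ik}\big)_k,\ t\nu_i\Big)\ \Big|\ p,u\in H,\ t\in\mathbb R,\ t\ge\kappa_if(p)\Big\}. \tag{21}$$

The numbers $\cot\theta_{ik}$ are bounded because $\omega_k\ge\omega_0>0$. The linear map of $(p,u,t)$ in (21) is therefore bounded and bounded below, and $K_i$ is a closed convex cone. Set $\Xi=\Xi_0\times\mathbb R$ and $S_i=K_i\times\{\tau_i\}$, and identify $x\in H$ with $(x,0,0,0)$.

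We first show that $\bigcap_iK_i=\{0\}$. Let $(x,y,z)$ belong to every $K_i$, with parameters $(p_i,u_i,t_i)$. Then $z=\|z\|\nu_i$ for every $i$, so (20) gives $z=0$. Hence $t_i=0$ and $p_i=0$. It follows that $y(k)=x(k)\tan\theta_{ik}\,\nu_{ik}$ for every $i$. If $x(k)\neq0$, the unit vectors $\nu_{1k},\dots,\nu_{mk}$ coincide, contrary to (20). Thus $x=0$ and $y=0$.

By (18), for $(b,\tau)\in\Xi_0\times\mathbb R$,

$$\Phi(b,\tau)=\frac12\sum_{i=1}^mw_i\,d(b,K_i)^2+\frac{\tau^2}{2}+\gamma. \tag{22}$$

Therefore $G=\{0\}$ and $\Phi(0)=\gamma$.

Now let $x\in H$. Projecting $(x,0,0)$ onto $K_i$ amounts to minimizing

$$\sum_{k\ge0}\Big[\big(x(k)-p(k)-u(k)\cot\theta_{ik}\big)^2+u(k)^2\Big]+t^2 \tag{23}$$

subject to $t\ge\kappa_if(p)$. For fixed $p$, the optimum is at $t=\kappa_if(p)$ and $u(k)=\sin\theta_{ik}\cos\theta_{ik}\,(x(k)-p(k))$. Its value is

$$\kappa_i^2\big(\|x-p\|_W^2+f(p)^2\big).$$

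The optimal $p$ is therefore $J(x)$ for every $i$. Writing $e=x-J(x)$, we obtain

$$x-P_i(x)=\Big(\kappa_i^2We,\ -\big(\sin\theta_{ik}\cos\theta_{ik}\,e(k)\,\nu_{ik}\big)_k,\ -\kappa_if(J(x))\nu_i,\ -\tau_i\Big). \tag{24}$$

The products $w_i\sin\theta_{ik}=w_*\sqrt{\omega_k}$ and $w_i\kappa_i=w_*$ do not depend on $i$. By (18) and (20), the last three components of (24) thus have weighted average zero. This proves (19) with $\kappa=\sum_iw_i\kappa_i^2$. ◇

### B. Main Result

*Theorem 3:* Suppose that (17) holds and let $\gamma\ge0$. There exist a separable Hilbert space $\Xi\supset H$ and closed convex sets $(S_i)_{1\le i\le m}$ in $\Xi$, with $G=\{0\}$ and $\min\Phi=\gamma$, such that the following holds. For every $a_0\in H\setminus\{0\}$, every forward orbit of $\Phi$ from $a_0$ satisfies

$$(\forall n\in\mathbb N)\quad d(a_n,G)\ge\rho(a_0)>0, \tag{25}$$

and $\rho(a_0)\ge(1-\varepsilon)\,d(a_0,G)$ when $a_0\in Q$. In particular, (25) holds for PPM with arbitrary real relaxations. □

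*Proof:* Apply Proposition 4 to the gauge of Theorem 1. By (19) and induction, a forward orbit of $\Phi$ that starts in $H$ remains in $H$ and is a forward orbit of $\varphi$. Theorem 1 applies to it. ◇

### C. Bounded Sets

The convergence theorems for PPM in [11] assume that one of the sets is bounded. Simply truncating a counterexample is not enough for our purpose, since a long step can reach the region where the truncation changes the dynamics. The fact that Theorem 1 covers every starting point removes this difficulty.

*Theorem 4:* Suppose that $\max_iw_i\le1/2$ and let $\gamma\ge0$. There are bounded closed convex sets $(S_i)_{1\le i\le m}$ in $\Xi=H\times\mathbb R^2\times\mathbb R$, with $G=\{0\}$ and $\min\Phi=\gamma$, such that, for every $a_0\in H\setminus\{0\}$ and every real sequence $(\lambda_n)_{n\ge0}$, the iterates (2) do not converge strongly to 0. □

*Proof:* Choose unit vectors $\nu_i\in\mathbb R^2$ with $\sum_iw_i\nu_i=0$. Let $B$ be the closed unit ball of $H\times\mathbb R^2$. With $h$ as in (14), put

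$$K_i=\{(y,t\nu_i)\mid t\ge h(y)\},\qquad S_i=(K_i\cap B)\times\{\tau_i\}. \tag{26}$$

The $\nu_i$ are not all equal and $h$ vanishes only at 0, so $\bigcap_iK_i=\{0\}$. As in (22), $G=\{0\}$ and $\min\Phi=\gamma$.

If $K$ is a closed convex cone, then $P_{K\cap B}=P_K/\max\{1,\|P_K(\cdot)\|\}$ [3]. Each $K_i$ is an isometric copy of the cone (15). Hence (16) gives $P_{K_i}(x,0)=(y,h(y)\nu_i)$ with $y=x-\nabla\varphi(x)$. The norm of this point does not depend on $i$ and is at most $\|x\|$. Therefore

$$(\forall x\in H)\quad\sum_{i=1}^mw_iP_i(x)=r(x)\big(x-\nabla\varphi(x)\big)\in H, \tag{27}$$

where $0<r(x)\le1$, and $r(x)=1$ when $\|x\|\le1$. The iterates thus remain in $H$. With $r_n=r(a_n)$, they satisfy

$$a_{n+1}=(1-\lambda_n+\lambda_nr_n)\,a_n-\lambda_nr_n\nabla\varphi(a_n). \tag{28}$$

For $x\ne0$, the vectors $x$ and $\nabla\varphi(x)$ are linearly independent. Indeed, $\nabla\varphi(x)$ is nonzero because $x$ does not minimize $\varphi$, and it is orthogonal to $\nabla U(x)$. On the other hand, convexity gives $\langle\nabla U(x)\mid x\rangle\ge U(x)>0$. The two coefficients in (28) cannot both vanish, so $a_n\neq0$ for every $n$.

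Suppose that $\|a_n\|\to0$. Then $r_n=1$ from some index $N$ on, and $(a_n)_{n\ge N}$ is a forward orbit of $\varphi$. Theorem 1 gives $\|a_n\|\ge\rho(a_N)>0$ for $n\ge N$, a contradiction. ◇

### D. How Much Anchoring Is Needed

Iteration (4) escapes Theorem 3 because it gives the direction $a_n-a_0$ the negative coefficient $-(1-\alpha_n)$. The first integral limits what these coefficients can achieve.

*Theorem 5:* Suppose that (17) holds and let $\gamma\ge0$. There exist closed convex sets $(S_i)_{1\le i\le m}$ in a separable Hilbert space, with $G=\{0\}$ and $\min\Phi=\gamma$, and a unit vector $a_0$, such that, for all $(\alpha_n)_{n\ge0}\subset[0,1]$ and $(\lambda_n)_{n\ge0}\subset\mathbb R$, the iterates (4) satisfy

$$(\forall n\in\mathbb N)\quad\|a_n\|\ge(1-\varepsilon)\prod_{j<n,\ \alpha_j\neq0}\alpha_j. \tag{29}$$

In particular, $\inf_n\|a_n\|>0$ if $\sum_n(1-\alpha_n)<+\infty$. □

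*Proof:* Let $a_0$ be the signal $(2^{-k})_{k\ge0}$, normalized. Let $f$ be a positive multiple of the gauge of Proposition 2ii) with $f(a_0)^2\le\varepsilon(1-\varepsilon)/2$. Then $4\varphi(a_0)\le\varepsilon(1-\varepsilon)$, and (11) gives $\rho(a_0)\ge1-\varepsilon$.

Take the sets of Proposition 4, so that the iterates remain in $H$. Convexity of $U$ at $\alpha_na_n$, homogeneity, and Proposition 3ii) give

$$\begin{aligned}U(a_{n+1})&\ge U(\alpha_na_n)+\langle\nabla U(\alpha_na_n)\mid a_{n+1}-\alpha_na_n\rangle\\&=\alpha_n^2U(a_n)+\alpha_n(1-\alpha_n)\langle WJ(a_n)\mid a_0\rangle\\&\ge\alpha_n^2U(a_n).\end{aligned} \tag{30}$$

The last inequality holds because $J(a_n)$ lies in the domain of $f$, so that $J(a_n)$ and $a_0$ are both nonnegative. Thus $\rho(a_{n+1})\ge\alpha_n\rho(a_n)$. When $\alpha_n=0$, we use instead that $a_{n+1}=a_0$. Induction and (11) yield (29). ◇

The summability threshold is sharp. Suzuki's theorem [21] implies that, if $R$ is a nonexpansive operator on $\Xi$ with a fixed point, $\alpha_n\to1$, and $\sum_n(1-\alpha_n)=+\infty$, then the iteration $a_{n+1}=(1-\alpha_n)a_0+\alpha_n(a_n+Ra_n)/2$ converges strongly to a fixed point. Taking $R=2\sum_iw_iP_i-\mathrm{Id}$ gives (4) with $\lambda_n=1$. Halpern [14] had shown that divergence of this series is necessary for general nonexpansive operators. Theorem 5 shows that it remains necessary for averages of projections with unrestricted relaxations.

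## V. Applications

### A. Optimal and Extrapolated Relaxations

Consider the problem of Theorem 3, a point $a_0\in H\setminus\{0\}$, and the optimal relaxations (3). Then

$$\|a_{n+1}\|^2=\|a_n\|^2-\frac{\langle\nabla\varphi(a_n)\mid a_n\rangle^2}{\|\nabla\varphi(a_n)\|^2}. \tag{31}$$

The iterates and their gradients are bounded, and $\langle\nabla\varphi(a_n)\mid a_n\rangle\ge\varphi(a_n)$. Summing (31) shows that $\varphi(a_n)\to0$. Since $\varphi$ is weakly lower semicontinuous, 0 is the only weak cluster point. Optimally relaxed PPM therefore converges weakly to the solution and, by (25), not strongly.

When $\gamma=0$, the sets are cones and $\langle\nabla\Phi(a)\mid a\rangle=\sum_iw_i\|a-P_i(a)\|^2$. The value (3) is then Pierra's extrapolation parameter [20], so the same conclusion holds for the extrapolated parallel projection method.

The bound (25) also covers Armijo's rule as used in [11], the rule of Iusem and De Pierro [16], exact line search, and the Barzilai–Borwein steps [2], for as long as they are defined.

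Theorem 2 covers the circumcentered-reflection method [8]. For $\mathbf a\in\mathbf D\setminus\{0\}$, consider $\mathbf a$, its reflection in $\mathbf S$, and the reflection of the latter in $\mathbf D$. These points form an isosceles triangle whose axis passes through $\mathbf a$ and $P_{\mathbf D}\circ P_{\mathbf S}(\mathbf a)$. The circumcenter lies on this axis, so the update has the form (13).

### B. Inertial Methods

The heavy-ball method, started at rest with nonnegative momentum, is the case of (5) in which only $\beta_{n,n-1}$ is used. This includes nonlinear conjugate gradient methods with positive steps and nonnegative conjugacy coefficients.

Next, let $y_0=x_0$ and

$$x_{n+1}=y_n-\lambda_n\nabla\psi(y_n),\qquad y_{n+1}=x_{n+1}+\beta_n(x_{n+1}-x_n)+\beta_n'(x_{n+1}-y_n), \tag{32}$$

where $\beta_n,\beta'_n\ge0$. The interleaved sequence $y_0,x_1,y_1,x_2,\dots$ is a forward orbit of $\psi$. Scheme (32) contains Nesterov's method [19], the optimized gradient method [17], and their variants in which the momentum is reset to zero. For $\psi=\boldsymbol\Phi$ on $\mathbf D$, it also contains FISTA [7] applied to the minimization of $\frac12d(\cdot,\mathbf S)^2$ over $\mathbf D$.

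Theorem 2 thus extends the failure of strong convergence found in [12] to all real step sizes, all nonnegative momentum sequences, adaptive or not, and all nonzero starting points in $\mathbf D$, on a single problem.

## VI. Conclusion

Knowledge of the solution does not allow relaxations to replace anchoring. On the problem of Theorem 3, the iterates started in $H\setminus\{0\}$ are kept away from the solution by a convex function that neither a relaxed projection step nor a forward inertial step can decrease.

Several cases are not settled here:

- two sets with unequal weights;
- weights that change with the iteration;
- the bounded setting of Theorem 4 with inertia, or with a weight above $1/2$;
- whether PPM can fail from every non-solution of the whole space $\Xi$, as (13) does on $\mathbf D$.

## Appendix: Proofs of Section II

*Proof of Proposition 1:* Suppose that $U(a_j)\le U(a_n)$ for every $j\le n$. By convexity,

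$$\langle\nabla U(a_n)\mid a_n-a_j\rangle\ge U(a_n)-U(a_j)\ge0. \tag{A1}$$

Using convexity again, then (5) and the orthogonality of the gradients,

$$U(a_{n+1})-U(a_n)\ge\langle\nabla U(a_n)\mid a_{n+1}-a_n\rangle=\sum_{j<n}\beta_{n,j}\langle\nabla U(a_n)\mid a_n-a_j\rangle\ge0. \tag{A2}$$

The claim follows by induction. ◇

*Proof of Proposition 2:* i) The signals whose samples are strictly positive from some index on are dense in $H$. Let $(v_j)_{j\ge0}$ be a dense sequence of such signals, and put

$$c_{ij}=\sup_{s\in\mathbb R}\ -\langle E_sv_i\mid v_j\rangle. \tag{A3}$$

We claim that $0\le c_{ij}<+\infty$. For $s\le0$, we have $|\langle E_sv_i\mid v_j\rangle|\le e^{s\omega_0}\|v_i\|\|v_j\|$, which is bounded and tends to 0 as $s\to-\infty$. For $s\ge0$, choose $N\ge1$ such that $v_i(k)v_j(k)>0$ for all $k\ge N$. Then

$$\langle E_sv_i\mid v_j\rangle\ge e^{s\omega_N}v_i(N)v_j(N)-e^{s\omega_{N-1}}\|v_i\|\|v_j\|. \tag{A4}$$

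Since $\omega_N>\omega_{N-1}$, the right-hand side is bounded below on $[0,+\infty[$. This proves the claim.

Now set $M_j=1+\max_{i\le j}c_{ij}$ and

$$f(p)=\sup_{j\in\mathbb N,\ s\in\mathbb R}\ -\frac{\langle E_sp\mid v_j\rangle}{M_j}. \tag{A5}$$

As a supremum of continuous linear forms, $f$ is lower semicontinuous, convex, and positively homogeneous, with $f(0)=0$. It satisfies (8) because $E_sE_t=E_{s+t}$. If $p\ne0$, density provides $j$ with $\langle p\mid v_j\rangle<0$, so $f(p)>0$. Finally,

$$f(v_i)=\sup_{j}\frac{c_{ij}}{M_j}\le\max\{1,c_{i0},\dots,c_{ii}\}<+\infty. \tag{A6}$$

The domain of $f$ thus contains every $v_i$.

ii) The exponents $\omega_k/\omega_{k+1}$ lie in $]0,1[$, so the right-hand sides in (9) are concave. Hence $C$ is closed and convex, and it contains 0 and $(2^{-k})_{k\ge0}$. Its gauge $f(p)=\inf\{t>0\mid p\in tC\}$ is lower semicontinuous, convex, and positively homogeneous, and its domain has the stated properties.

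Replacing $p$ by $E_sp$ multiplies both sides of the $k$th inequality in (9) by $e^{s\omega_k}$. Thus $E_sC=C$, and (8) holds.

If $f(p)=0$, then $tp\in C$ for every $t>0$, so

$$0\le2^kp(k)\le t^{\omega_k/\omega_{k+1}-1}\big(2^{k+1}p(k+1)\big)^{\omega_k/\omega_{k+1}}.$$

Letting $t\to+\infty$ gives $p=0$. ◇

*Proof of Proposition 3:* i) The function $f^2/2$ is proper, lower semicontinuous, and convex. Apply the standard properties of Moreau envelopes [4, Ch. 12] in the Hilbert space $(H,\|\cdot\|_W)$. They show that $\varphi$ is convex and differentiable, that its gradient in that space is $\mathrm{Id}-J$, and that $J$ and $\mathrm{Id}-J$ are nonexpansive for $\|\cdot\|_W$. Returning to the original scalar product gives both gradient formulas. The Lipschitz constants follow from $\|W\|\le1/2$.

Expanding the square in (10) gives

$$U(x)=\max_{p\in H}\ \langle Wp\mid x\rangle-\tfrac12\|p\|_W^2-\tfrac12f(p)^2. \tag{A7}$$

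Thus $U$ is convex, and the choice $p=0$ shows that $U\ge0$. Nonnegativity of $\varphi$ and homogeneity are immediate from (10).

ii) Let $p=J(x)$. By (8), $f(E_sp)=f(p)$ for every $s$. The minimality of $p$ in (10) therefore implies that $s\mapsto\frac12\|x-E_sp\|_W^2$ is minimal at $s=0$. Its derivative there is $-\langle W(x-p)\mid Wp\rangle$, which must vanish.

iii) If $\varphi(x)=0$, then $J(x)=x$ and $f(x)=0$. Hence $x=0$.

iv) Let $x\ne0$. By density, there is $p$ in the domain of $f$ with $\langle Wp\mid x\rangle>0$. Inserting $tp$ in (A7), with $t>0$ small, gives $U(x)>0$. ◇

*Proof of Theorem 1:* Let $f_0$ be the gauge of Proposition 2i), and put $\eta=\varepsilon(1-\varepsilon)$. Since $Q$ is compact, the domain of $f_0$ contains a finite set $Z$ such that each $x\in Q$ satisfies $\|x-z\|^2\le\eta/2$ for some $z\in Z$.

Take $f=\delta f_0$, with $\delta>0$ so small that $f^2\le\eta/4$ on $Z$. By (7) and (10),

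$$4\varphi(x)\le\|x-z\|^2+2f(z)^2\le\eta\qquad(x\in Q).$$

Then (11) gives $\rho(x)^2\ge(1-\varepsilon)^2$ on $Q$. By Proposition 3iii)–iv), both $\varphi$ and $\rho$ are positive away from 0.

Finally, by Propositions 1 and 3ii), $\rho$ is nondecreasing along every forward orbit of $\varphi$. Together with (11), this gives $\|x_n\|\ge\rho(x_n)\ge\rho(x_0)$. ◇

## References

[1] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *J. Funct. Anal.*, vol. 28, pp. 369–376, 1978.

[2] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods," *IMA J. Numer. Anal.*, vol. 8, pp. 141–148, 1988.

[3] H. H. Bauschke, M. N. Bùi, and X. Wang, "Projecting onto the intersection of a cone and a sphere," *SIAM J. Optim.*, vol. 28, pp. 2158–2188, 2018.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. New York: Springer, 2017.

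[5] H. H. Bauschke, E. Matoušková, and S. Reich, "Projection and proximal point methods: Convergence results and counterexamples," *Nonlinear Anal.*, vol. 56, pp. 715–738, 2004.

[6] H. H. Bauschke and T. T. Tung, "A family of alternating projection examples whose Cesàro means fail to converge strongly," arXiv:2611.14829, 2026.

[7] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, pp. 183–202, 2009.

[8] R. Behling, Y. Bello-Cruz, and L.-R. Santos, "On the circumcentered-reflection method for the convex feasibility problem," *Numer. Algorithms*, vol. 86, pp. 1475–1494, 2021.

[9] M. N. Bùi and P. L. Combettes, "The Douglas–Rachford algorithm converges only weakly," *SIAM J. Control Optim.*, vol. 58, pp. 1118–1120, 2020.

[10] M. N. Bùi, H. Luo, and X. Wang, "The Douglas–Rachford algorithm for normal cones converges only weakly," arXiv:2610.26147, 2026.

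[11] P. L. Combettes, "Inconsistent signal feasibility problems: Least-squares solutions in a product space," *IEEE Trans. Signal Processing*, vol. 42, pp. 2955–2966, 1994.

[12] "FISTA converges only weakly," arXiv:2612.10287, 2026.

[13] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM J. Control Optim.*, vol. 29, pp. 403–419, 1991.

[14] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, pp. 957–961, 1967.

[15] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.*, vol. 57, pp. 35–61, 2004.

[16] A. N. Iusem and A. R. De Pierro, "Convergence results for an accelerated nonlinear Cimmino algorithm," *Numer. Math.*, vol. 49, pp. 367–378, 1986.

[17] D. Kim and J. A. Fessler, "Optimized first-order methods for smooth convex minimization," *Math. Programming*, vol. 159, pp. 81–107, 2016.

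[18] E. Matoušková and S. Reich, "The Hundal example revisited," *J. Nonlinear Convex Anal.*, vol. 4, pp. 411–427, 2003.

[19] Yu. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, pp. 372–376, 1983.

[20] G. Pierra, "Decomposition through formalization in a product space," *Math. Programming*, vol. 28, pp. 96–115, 1984.

[21] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proc. Amer. Math. Soc.*, vol. 135, pp. 99–106, 2007.
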